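\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cl}[1]{\langle #1\rangle}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Large Savings with Few Absent Receivers Force\\ Perfect Nesting in Pliable Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns pliable index coding with $m$ messages, where each receiver is content with any one message that it lacks. A perfect $k$-nested family of $2^k-1$ absent receivers is known to let the sender save $k$ of the $m$ transmissions. We prove an approximate converse. If some code, linear or not, saves $k$ transmissions and at most $2^{k+d}-1$ receivers are absent, then the absent receivers contain a perfect $L$-nested family with $L\ge(1-o(1))k/(d+1)$, where $o(1)$ vanishes as $(d+1)/k\to0$. The truncated nested problems of Ong, Vellambi, Kliewer, and Sadeghi show that this is asymptotically best possible for integer $d$. We deduce a lower bound on the optimal broadcast rate for any number of absent receivers. We also find that the fewest absent receivers that allow a saving of $k$ without a perfect $(\nu+1)$-nested family number $2^{k+(1-o(1))k/\nu+O(1)}$ as $\nu\to\infty$, uniformly in $k$. For fixed $\nu$, the term $k/\nu$ is determined only up to a constant factor.
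\end{abstract}

\section{Introduction}

This paper concerns pliable index coding~\cite{brahma}, a variant of index coding~\cite{baryossef}. A sender holds $m$ messages and broadcasts without noise. Each receiver knows some of the messages and accepts any one of the others. Sending all $m$ messages always works, and a code with at most $m-k$ transmissions is said to \emph{save} $k$.

The largest possible saving is unknown in general. Liu and Tuninetti~\cite{liu} found it for several symmetric classes. Ong, Vellambi, and Kliewer~\cite{ovk} approached asymmetric problems through the receivers that are \emph{absent}. They showed that a \emph{perfect $k$-nested} family of absent receivers, which has $2^k-1$ members, permits a saving of $k$. Together with Sadeghi~\cite{ovks}, they then introduced \emph{truncated} nested families and solved all problems with at most four absent receivers. Their solution shows that with three absent receivers, a saving of two requires a perfect 2-nested family. With four, a truncated family can take its place. The journal version~\cite{journal} also stops at four absent receivers, and a hypergraph bound in~\cite{sowjanya} gives new proofs of the results of~\cite{ovk} for structured problems.

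These results leave open how far the link between savings and perfect nesting extends. How many receivers must be absent for a problem to save $k$ while containing only shallow perfect families? Truncated families give one construction. In this paper, we show that it is asymptotically optimal as the permitted depth of nesting grows, against all codes over all fields. Counting absent receivers therefore gives a lower bound on the broadcast rate, and truncated families mark the limit to which that bound can be improved.

We count the closed sets, or flats, of an entropy function attached to the code. That entropy is a polymatroid is due to Fujishige~\cite{fujishige}, and Gadouleau~\cite{gadouleau} developed the closure viewpoint for network and index coding. For matroids, our question asks whether having few flats forces many disjoint cocircuits. The closest results we know are those of Dowling and Wilson~\cite{dowling}, who bound the number of flats in terms of the rank and the number of points, and of Geelen, Gerards, and Whittle~\cite{ggw}, who obtain disjoint cocircuits by excluding minors. We use neither, and we are not aware of our bound even for matroids.

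Section~\ref{sec:formulation} sets up the problem, and Section~\ref{sec:example} gives an example and states the main theorem. Section~\ref{sec:flats} passes from codes to flats. Sections~\ref{sec:split} and~\ref{sec:erase} develop two counting arguments and prove the theorem. Section~\ref{sec:applications} gives its consequences.

\section{Problem Formulation}\label{sec:formulation}

We write $[a:b]=\{a,\dots,b\}$ and $M=[1:m]$. Logarithms are to base two, $\Ent$ is Shannon entropy, and $\Ent_2$ is the binary entropy function. We use the standard bounds $\Ent_2(x)\le2\sqrt{x}$ and, for $x\le1/2$, $\Ent_2(x)\ge2x$ and $\sum_{i\le xn}\binom ni\le2^{n\Ent_2(x)}$.

The messages $X_1,\dots,X_m$ take values in $\mathbb F_q$. A receiver is identified with the set $H\subsetneq M$ of messages that it knows. A problem is specified by the family $\mathbb U$ of present receivers. All other proper subsets of $M$ are absent, and $N$ denotes their number.

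A code of length $\ell\ge0$ consists of an encoder $\mathsf E:\mathbb F_q^m\to\mathbb F_q^\ell$ and a choice $D(H)\in M\setminus H$ for each $H\in\mathbb U$, such that $X_{D(H)}$ is a function of $\mathsf E(X_M)$ and $X_H$. The least length is $\beta_q$, and $\beta=\min_q\beta_q$.

\begin{definition}[\cite{ovk,ovks}]
Let $P_0,P_1,\dots,P_L$ partition $M$, with $P_1,\dots,P_L$ nonempty, and let $H_Q=P_0\cup\bigcup_{i\in Q}P_i$. The family $\{H_Q:Q\subsetneq[1:L]\}$ is \emph{perfect $L$-nested}. For $0\le T<L$, the subfamily with $|Q|\le T$ is \emph{$T$-truncated $L$-nested}.
\end{definition}

\begin{definition}
The \emph{depth} of a problem is the largest $L$ such that its absent receivers contain a perfect $L$-nested family, or zero if no receiver is absent.
\end{definition}

A single absent receiver is a perfect 1-nested family. A problem of depth $L$ can save $L$ over every field, by sending $X_{P_0}$ and the sums of consecutive messages within each other part~\cite[Thm.~4]{ovk}.

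\section{A Motivating Example}\label{sec:example}

Let $m=7$, and let the absent receivers be the 64 sets of size at most three. Over a large field, three MDS-coded transmissions satisfy every present receiver, so the saving is four. No two absent receivers cover $M$, so the depth is one. By comparison, a perfect 4-nested family achieves the same saving with only 15 absent receivers.

More generally, fix integers $k\ge1$ and $d\ge0$, and let the absent receivers be $(k-1)$-truncated $(k+d)$-nested. Then $\beta=m-k$ by~\cite[Thm.~4]{ovks}. The complement of each absent receiver contains at least $d+1$ of the parts $P_1,\dots,P_{k+d}$. A perfect $L$-nested family has $L$ members with pairwise disjoint complements. Hence
\begin{equation}\label{eq:truncated}
N=\sum_{i<k}\binom{k+d}{i}\le2^{k+d}-1,\qquad
\text{depth}\le\left\lfloor\frac{k+d}{d+1}\right\rfloor=\left\lceil\frac{k}{d+1}\right\rceil .
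\end{equation}
So allowing $2^d$ times as many absent receivers lets us divide the depth by $d+1$. We ask whether a different pattern, perhaps with a non-linear code, can do much better.

\subsection{Existing lower bounds}

The bound $\beta_q\ge m-L_{\max}$ of~\cite{ovk} uses the longest chain of nested absent receivers. It demands only $k$ absent receivers for a saving of $k$. The decoding-chain bound of~\cite{ovks} is stronger, but is an optimisation over all decoding choices. Its explicit consequences in~\cite{ovks,journal} concern particular patterns or $N\le4$.

\subsection{Two new ideas}

We take about $k$ messages that, with the codeword, determine all the others, and cut them into blocks of about $d+1$ messages. We would like each block to supply one part of a perfect nested family. There are two obstacles, and each forces many receivers to be absent.
\begin{enumerate}[(a)]
\item \textbf{A message may depend on two different blocks.} A long sequence of such messages creates too many flats. So we can remove this obstacle by revealing a set $Y$ of $o(k)$ messages.
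\item \textbf{Revealing $Y$ may make a block redundant.} If this happens to many blocks of size $s$, then the number of flats is at least about $2^{k+s}$. So most blocks survive when $s$ slightly exceeds $d$.
\end{enumerate}

\subsection{A new lower bound}

These ideas give our main result, which is proved in Section~\ref{sec:erase}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C\ge1$ with the following property. Suppose that $\beta_q\le m-k$ for some $q$ and some integer $k\ge1$, and that $N+1\le2^{k+d}$ for a real number $d$. Then $d\ge0$, and with $\delta=(d+1)/k$,
\begin{equation}\label{eq:main}
\text{depth}\ \ge\ \bigl(1-C\delta^{1/5}\bigr)\,\frac{k}{d+1}.
\end{equation}
\end{theorem}

By~\eqref{eq:truncated}, this is asymptotically sharp when $d$ is an integer and $\delta\to0$.

\section{From Codes to Flats}\label{sec:flats}

Throughout Sections~\ref{sec:flats}--\ref{sec:erase}, we assume the hypotheses of Theorem~\ref{thm:main}. Some $q^k$ message vectors share a codeword. Let $\tilde X$ be uniform on these vectors, and define
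\[
h(S)=\Ent(\tilde X_S)/\log q,\qquad h(S\mid Z)=h(S\cup Z)-h(Z).
\]
The function $h$ is nondecreasing and submodular, with $h(S)\le|S|$ and $h(M)=k$. The \emph{closure} of $S$ is $\cl S=\{p:h(p\mid S)=0\}$, and $h(\cl S)=h(S)$. A \emph{flat} is a set equal to its closure, and it is \emph{proper} if it is not $M$. Intersections of flats are flats.

\begin{lemma}\label{lem:absent}
Every proper flat is an absent receiver, so there are at most $2^{k+d}$ flats. If $L$ proper flats have pairwise disjoint complements, then the depth is at least $L$.
\end{lemma}
\begin{IEEEproof}
A present receiver $H$ has $h(D(H)\mid H)=0$, so it is not a flat. Given such flats $F_1,\dots,F_L$, put $P_i=M\setminus F_i$ and $P_0=\bigcap_iF_i$. Then $H_Q=\bigcap_{i\notin Q}F_i$ is a proper flat for each $Q\subsetneq[1:L]$.
\end{IEEEproof}

Call $U\subseteq S$ a \emph{base of $S$ over $Z$} if it is inclusion-minimal subject to $S\subseteq\cl{Z\cup U}$. Such a base satisfies
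\begin{equation}\label{eq:base}
|U|\ge h(S\mid Z),\qquad \cl{Z\cup U'}\cap U=U'\quad\text{for all }U'\subseteq U.
\end{equation}
This yields the following count, which is a standard argument for closure systems (compare Knill~\cite{knill}).

\begin{lemma}\label{lem:interval}
If $G$ is a flat and $A\subseteq G$, then at least $2^{h(G)-|A|}$ flats $F$ satisfy $A\subseteq F\subseteq G$.
\end{lemma}
\begin{IEEEproof}
Let $U$ be a base of $G$ over $A$. By~\eqref{eq:base}, $|U|\ge h(G)-|A|$, and the flats $\cl{A\cup U'}$, $U'\subseteq U$, are distinct.
\end{IEEEproof}

Taking $G=M$ and $A=\emptyset$ shows that $d\ge0$. For a general code, $h$ need not be integer-valued. The next two lemmas show that it nevertheless behaves like a matroid rank function, up to errors of order $d$.

\begin{lemma}\label{lem:weak}
Let $Z\subseteq M$ and $r=k-h(Z)$.
\begin{enumerate}[(i)]
\item Every base $U$ of $M$ over $Z$ has $|U|\le r+2d$.
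\item If $0<\gamma\le1/2$ and $r>4\gamma d$, then the closure of $\{p:h(p\mid Z)\le\gamma\}$ is proper.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For each $U'\subseteq U$, Lemma~\ref{lem:interval} gives at least $2^{h(Z\cup U')-|U'|}$ flats between $U'$ and $\cl{Z\cup U'}$. They all meet $U$ in exactly $U'$, so no flat is counted twice. By submodularity,
\[
h(Z\cup U')+h(Z\cup(U\setminus U'))\ge k+h(Z)=2k-r.
\]
Thus the exponent averages at least $k-r/2-|U|/2$ over the $2^{|U|}$ choices of $U'$. Jensen's inequality gives $k+d\ge k-r/2+|U|/2$, which is (i).

If the closure in (ii) were $M$, we could choose $U$ among the messages with $h(p\mid Z)\le\gamma$. Then $r\le\gamma|U|\le\gamma r+2\gamma d$, so $r\le4\gamma d$.
\end{IEEEproof}

\begin{lemma}\label{lem:integral}
For any ordering $w_1,\dots,w_m$ of $M$, the increments $a_i=h(w_i\mid w_1,\dots,w_{i-1})$ satisfy
\[
\sum_i\min\{a_i,1-a_i\}\le3d.
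\]
\end{lemma}
\begin{IEEEproof}
We choose a random set $U$ by considering $i=m,m-1,\dots,1$ in turn. Let $U_i$ be the set chosen before step $i$, and put
\[
b_i=h(w_i\mid\{w_1,\dots,w_{i-1}\}\cup U_i)\le a_i.
\]
Call step $i$ \emph{free} if $b_i>0$. At a free step, we choose $w_i$ on the toss of a fair coin. At any other step, we do not choose it. Let $f$ be the number of free steps, so that $\Ent(U)=\Ex f$.

At a free step, $w_i\in\cl U$ if and only if $w_i$ is chosen, because otherwise $U\subseteq\{w_1,\dots,w_{i-1}\}\cup U_i$. By downward induction, $\cl U$ determines $U$. Hence $\Ex f\le k+d$.

The chain rule gives $k=h(U)+\sum_{w_i\notin U}b_i$. Using $h(U)\le|U|$ and taking expectations, we get $k\le\frac12\Ex f+\frac12\Ex\sum_ib_i$. So $\Ex\sum_ib_i\ge k-d$. As $\sum_ia_i=k$, it follows that $\Ex\sum_i(a_i-b_i)\le d$. Finally,
\[
\sum_i\min\{a_i,1-a_i\}\le\sum_{i\text{ free}}(1-a_i)+\sum_{i\text{ not free}}a_i
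\le f-k+2\sum_i(a_i-b_i),
\]
and the right-hand side has expectation at most $3d$.
\end{IEEEproof}

From now on, fix a base $B$ of $M$ over $\emptyset$. By~\eqref{eq:base}, its subsets have distinct closures, so
\begin{equation}\label{eq:B}
k\le|B|\le k+d.
\end{equation}

\section{Messages that Depend on Both Sides of a Split}\label{sec:split}

This section carries out idea~(a). The model case consists of messages $x$, $y$, and $x+y$, which have five flats, whereas two independent messages have four. We show that such gains accumulate, even when the dependencies overlap or are only partial.

\begin{lemma}\label{lem:split}
Let $0<\gamma\le1/2$, and suppose that $\Delta:=3d/\gamma\le k/2$. Partition $B$ into $J_1$ and $J_2$. If messages $p_1,\dots,p_t$ satisfy
\[
h(p_i\mid J_c\cup\{p_1,\dots,p_{i-1}\})>\gamma\qquad\text{for all $i$ and for $c=1,2$},
\]
then $t\le9k\,\Ent_2(\Delta/k)$.
\end{lemma}
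\begin{IEEEproof}
Let $W=\{p_1,\dots,p_t\}$, and note that $d\le\Delta/6$. Apply Lemma~\ref{lem:integral} to an ordering that starts with $J_c$ and continues with $p_1,\dots,p_t$. Since $1-a\le\min\{a,1-a\}/\gamma$ for $\gamma\le a\le1$, we get $h(W\mid J_c)\ge t-\Delta$. Removing a message lowers this quantity by at most one, so
\begin{equation}\label{eq:W}
h(W'\mid J_c)\ge|W'|-\Delta\qquad\text{for all }W'\subseteq W.
\end{equation}

For each $A\subseteq J_1$, fix a base $W_A$ of $W$ over $A\cup J_2$. With $\bar A=J_1\setminus A$, submodularity, \eqref{eq:B}, and~\eqref{eq:W} give
\begin{align}
|W_A|+|W_{\bar A}|&\ge h(W\mid A\cup J_2)+h(W\mid\bar A\cup J_2)\nonumber\\
&\ge k+h(W\cup J_2)-2h(J_2)-|J_1|\ \ge\ t-\Delta-d.\label{eq:WA}
\end{align}

For each $W'\subseteq W$, fix a base $K_{W'}$ of $J_2$ over $J_1\cup W'$. It is also a base of $M$ over $J_1\cup W'$. We have $h(J_1)\ge k-|J_2|\ge|J_1|-d$. So~\eqref{eq:base}, \eqref{eq:W}, and Lemma~\ref{lem:weak}(i) give
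\begin{equation}\label{eq:K}
k\le|J_1|+|W'|+|K_{W'}|\le k+\Delta+3d.
\end{equation}

Consider all triples $(A,W',K)$ with $A\subseteq J_1$, $W'\subseteq W_A$, and $K\subseteq K_{W'}$. By~\eqref{eq:K}, \eqref{eq:WA}, and Jensen's inequality, their number is at least
\begin{equation}\label{eq:triples}
\sum_{A\subseteq J_1}2^{k-|J_1|}(3/2)^{|W_A|}
\ge\sum_{A\subseteq J_1}2^{k-|J_1|+|W_A|/2}\ge2^{k+(t-\Delta-d)/4}.
\end{equation}

Map each triple to the flat $F=\cl{A\cup W'\cup K}$. Given $F$ and $A$, we can recover the triple. Indeed, $F\subseteq\cl{A\cup J_2\cup W'}$, so $W'=F\cap W_A$ by~\eqref{eq:base}. Likewise, $F\subseteq\cl{J_1\cup W'\cup K}$, so $K=F\cap K_{W'}$.

Moreover, $F$ nearly determines $A$. Let $A^+=(F\cap J_1)\setminus A$. The closure of $(J_1\setminus A^+)\cup W'\cup K_{W'}$ contains $F$, hence $A^+$, and so equals $M$. This set therefore has at least $k$ elements, and~\eqref{eq:K} gives $|A^+|\le\Delta+3d\le2\Delta$. Since $|J_1|\le2k$, each flat arises from at most $2^{2k\Ent_2(\Delta/k)}$ triples. Comparing~\eqref{eq:triples} with Lemma~\ref{lem:absent}, we obtain
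\[
t\le\Delta+5d+8k\,\Ent_2(\Delta/k)\le9k\,\Ent_2(\Delta/k).
\]
\end{IEEEproof}

\section{Counting Flats with Random Erasures}\label{sec:erase}

We turn to idea~(b). Fix a set $Y$ of revealed messages. For a set $R\subseteq B$ of erased messages, define
\[
g(R)=|R|-k+h\bigl(Y\cup(B\setminus R)\bigr).
\]
This is the usual dual rank function, and it measures how redundant $R$ is. It is submodular, $g(\emptyset)=0$, and for $p\in B\setminus R$,
\begin{equation}\label{eq:g}
g(R\cup\{p\})-g(R)=1-h\bigl(p\mid Y\cup(B\setminus(R\cup\{p\}))\bigr)\in[0,1].
\end{equation}
Also, $g(B)\le d+|Y|$ by~\eqref{eq:B}. The next proof uses the familiar device of writing a random set as a union of independent sparser ones, as in~\cite{bollobas}.

\begin{lemma}\label{lem:erase}
For each $0<\varepsilon<1$, there is a set $V\subseteq B$ with $|B\setminus V|\le98(d+|Y|)/\varepsilon$ such that a uniformly random subset $R$ of $V$ satisfies $(1-\varepsilon)\,\Ex g(R)\le d$.
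\end{lemma}
\begin{IEEEproof}
Say that $p$ \emph{survives} $R$ if $p\in\cl{Y\cup(B\setminus(R\cup\{p\}))}$. If $p$ survives $R$, it survives every subset of $R$.

Let $u=1-2^{-1/4}>1/7$. Given $V\subseteq B$, let $R_u$ contain each element of $V$ independently with probability $u$. Put $\psi(V)=\Ex g(R_u)$, and let $\sigma_p$ be the probability that $p$ survives $R_u$. Survival does not depend on whether $p\in R_u$, so~\eqref{eq:g} gives, for $p\in V$,
\begin{equation}\label{eq:psi}
\psi(V)-\psi(V\setminus\{p\})=\Ex\bigl[g(R_u)-g(R_u\setminus\{p\})\bigr]\ge u\sigma_p.
\end{equation}

Start with $V=B$. While some $p\in V$ has $\sigma_p>\varepsilon/14$, delete it and recompute the probabilities. Each deletion lowers $\psi$ by more than $\varepsilon/98$, and $0\le\psi\le d+|Y|$. This gives the bound on $|B\setminus V|$.

Fix the final $V$. By submodularity, $\sum_p[g(R_u)-g(R_u\setminus\{p\})]\le g(R_u)$. Summing~\eqref{eq:psi} therefore gives
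\begin{equation}\label{eq:sigma}
\sum_{p\in V}\sigma_p\le7\,\Ex g(R_u)\le7\,\Ex g(R).
\end{equation}
The set $R$ is distributed as the union of four independent copies of $R_u$. Hence $p$ survives $R$ with probability at most $\sigma_p^4$.

Given $R$, choose $F$ uniformly among the flats with
\[
V\setminus R\subseteq F\subseteq\cl{Y\cup(B\setminus R)}.
\]
By Lemma~\ref{lem:interval}, there are at least $2^{g(R)+k-|V|}$ choices. As $\Ent(R)=|V|$,
\begin{equation}\label{eq:entropy}
k+d\ge\Ent(F)=\Ent(R)+\Ent(F\mid R)-\Ent(R\mid F)\ge k+\Ex g(R)-\Ent(R\mid F).
\end{equation}
For each $p\in V$, guess that $p\in R$ exactly when $p\notin F$. The guess can be wrong only if $p$ survives $R$. Applying Fano's inequality to each $p$, and then~\eqref{eq:sigma}, we get
\[
\Ent(R\mid F)\le\sum_{p\in V}2\sigma_p^2\le\frac\varepsilon7\sum_{p\in V}\sigma_p\le\varepsilon\,\Ex g(R).
\]
Substituting this into~\eqref{eq:entropy} completes the proof.
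\end{IEEEproof}

We now combine the two ideas.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By taking $C$ large, we may assume that $\delta$ is below any chosen absolute constant, since otherwise the right-hand side of~\eqref{eq:main} is negative. Put $\varepsilon=\delta^{1/4}$ and $\gamma=\varepsilon/4$. We assume that $\varepsilon\le1/8$ and $12\delta^{3/4}\le1/2$.

Let $s$ be the least integer with $(1-4\varepsilon)s>d$. Then
\begin{equation}\label{eq:s}
d<s\le\frac{d+1}{1-4\varepsilon}\le2\delta k.
\end{equation}
Choose $n=\lfloor k/s\rfloor$ disjoint blocks $B_1,\dots,B_n\subseteq B$ of size $s$.

\emph{Step 1: Revealing messages.} For a set $Y$, write $Z_a=Y\cup(B\setminus B_a)$. Start with $Y=\emptyset$. While there are a message $p$ and indices $a\ne b$ with
\[
h(p\mid Z_a)>\gamma\quad\text{and}\quad h(p\mid Z_b)>\gamma,
\]
add $p$ to $Y$ and record the pair $\{a,b\}$. No message is added twice, so the process ends.

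To bound $|Y|$, assign each block at random to $J_1$ or $J_2$, and put the rest of $B$ in $J_1$. For some assignment, at least half of the messages of $Y$ have their two recorded blocks on opposite sides. For such a message, each of $J_1$ and $J_2$ is contained in $B\setminus B_a$ or in $B\setminus B_b$. These messages, in the order in which they were added, thus satisfy the hypothesis of Lemma~\ref{lem:split}. Here $\Delta/k\le12\delta^{3/4}$, so
\begin{equation}\label{eq:Y}
|Y|\le18k\,\Ent_2(12\delta^{3/4}).
\end{equation}

\emph{Step 2: Good blocks give a perfect nested family.} Fix the final $Y$. Call block $a$ \emph{good} if $k-h(Z_a)>\varepsilon s$, and \emph{bad} otherwise. For a good block, let $F_a$ be the closure of $\{p:h(p\mid Z_a)\le\gamma\}$. Since $\varepsilon s>4\gamma d$, Lemma~\ref{lem:weak}(ii) shows that $F_a$ is proper. By the stopping rule in Step~1, each message lies outside at most one $F_a$. By Lemma~\ref{lem:absent}, the depth is at least the number of good blocks.

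\emph{Step 3: Few blocks are bad.} A bad block has $g(B_a)=s-(k-h(Z_a))\ge(1-\varepsilon)s$. Take $V$ and $R$ from Lemma~\ref{lem:erase}. At most $|B\setminus V|/(\varepsilon s)$ blocks have more than $\varepsilon s$ elements outside $V$. Let $j$ be the number of other bad blocks. By~\eqref{eq:g}, each of them has
\[
g(B_a\cap V)\ge(1-2\varepsilon)s.
\]

Expose $R$ on these $j$ blocks, one block at a time, and let $R'$ be the part of $R$ found before block $a$. Pair each subset of $B_a\cap V$ with its complement in $B_a\cap V$. Submodularity and monotonicity then give
\[
\Ex\bigl[g(R'\cup(R\cap B_a))\mid R'\bigr]
\ge\frac{g(R')+g(R'\cup(B_a\cap V))}2\ge\frac{g(R')+(1-2\varepsilon)s}2.
\]
It follows that $\Ex g(R)\ge(1-2^{-j})(1-2\varepsilon)s$. If $j\ge\log(1/\varepsilon)$, then Lemma~\ref{lem:erase} yields
\[
d\ge(1-\varepsilon)^2(1-2\varepsilon)s\ge(1-4\varepsilon)s>d,
\]
a contradiction. So $j<\log(1/\varepsilon)$.

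Combining the three steps with~\eqref{eq:s} and~\eqref{eq:Y}, we have
\begin{equation}\label{eq:final}
\text{depth}\ge\frac ks-1-\log\frac1\varepsilon-\frac{98(d+|Y|)}{\varepsilon^2s}
\ge\frac ks\Bigl(1-O\bigl(\delta^{1/4}\log(1/\delta)\bigr)\Bigr),
\end{equation}
with an absolute implied constant. Since $k/s\ge(1-4\delta^{1/4})k/(d+1)$, this proves~\eqref{eq:main}.
\end{IEEEproof}

\section{Applications of Results}\label{sec:applications}

\subsection{A rate bound for any number of absent receivers}

For an integer $\nu\ge1$, define
\[
c_\nu=\max\{1-C\nu^{-1/5},\,(2C)^{-5}\}.
\]
These constants are bounded away from zero and tend to one.

\begin{corollary}\label{cor:rate}
A problem with $N$ absent receivers and depth at most $\nu$ satisfies, for every $q$,
\begin{equation}\label{eq:rate}
\beta_q\ge m-\frac{\nu}{\nu+c_\nu}\log(2N+2).
\end{equation}
For no $\nu$ can $c_\nu$ be replaced by a constant greater than one.
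\end{corollary}
\begin{IEEEproof}
Let $k=m-\beta_q$, which we may assume is positive, and take $d=\log(N+1)-k$. Theorem~\ref{thm:main} gives $\nu\delta\ge1-C\delta^{1/5}$.

Considering $\delta\le1/\nu$ and $\delta>1/\nu$ separately, we get $\nu\delta\ge1-C\nu^{-1/5}$. Also, either $\delta\ge(2C)^{-5}$ or $\nu\delta\ge1/2$. Hence $\nu\delta\ge c_\nu$, and
\[
\log(2N+2)=k(1+\delta)\ge k(1+c_\nu/\nu).
\]
This is~\eqref{eq:rate}. For the last claim, take $k=\nu(d+1)$ in~\eqref{eq:truncated}. That problem has depth at most $\nu$ and $\log(2N+2)\le k(1+1/\nu)$.
\end{IEEEproof}

Unlike the decoding-chain bound, \eqref{eq:rate} involves no search over decoding choices. We do not claim that it dominates that bound.

\subsection{Near-optimality of truncated nested absent receivers}

Let $N_{\min}(k,\nu)$ be the least number of absent receivers among all problems, with any $m$, that have $\beta\le m-k$ and depth at most $\nu$.

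\begin{corollary}\label{cor:count}
For all integers $k,\nu\ge1$,
\[
k+c_\nu\frac k\nu-1\ \le\ \log\bigl(N_{\min}(k,\nu)+1\bigr)\ \le\ k+\left\lceil\frac k\nu\right\rceil-1.
\]
\end{corollary}
\begin{IEEEproof}
The lower bound is Corollary~\ref{cor:rate}. For the upper bound, take $d=\lceil k/\nu\rceil-1$ in~\eqref{eq:truncated}.
\end{IEEEproof}

When $N$ is within a constant factor of $2^k$, the guaranteed depth falls in steps, with one step at each doubling of $N+1$.

\begin{corollary}
Fix a real number $d\ge0$. As $k\to\infty$, the least depth of a problem with $\beta\le m-k$ and $N+1\le2^{k+d}$ is
\[
(1+o(1))\,\frac{k}{\lfloor d\rfloor+1}.
\]
\end{corollary}
\begin{IEEEproof}
For large $k$, the block size in the proof of Theorem~\ref{thm:main} is $s=\lfloor d\rfloor+1$, so~\eqref{eq:final} gives the lower bound. The upper bound is~\eqref{eq:truncated} with $\lfloor d\rfloor$ in place of $d$.
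\end{IEEEproof}

\subsection{Problems without a perfect 2-nested family}

The results of~\cite{ovks} for at most four absent receivers give $N_{\min}(2,1)=4$. For general $k$, Corollary~\ref{cor:count} and~\eqref{eq:truncated} give
\[
\tfrac12\,2^{(1+c_1)k}-1\le N_{\min}(k,1)\le4^{k-1}.
\]
So avoiding even the smallest non-trivial perfect family requires exponentially more absent receivers than the $2^k-1$ that suffice otherwise. Our constant $c_1$ is very small. For linear encoders, a direct argument gives the base $2.618\ldots$, as proved in the Appendix.

\begin{proposition}\label{prop:linear}
If a problem of depth one has an $\mathbb F_q$-linear code that saves $k\ge1$, then $N+1\ge\varphi^{2k-1}$, where $\varphi=(1+\sqrt5)/2$.
\end{proposition}

\begin{remark}
Truncated families are not always exactly optimal. Let the messages be the six edges of $K_4$. Declare absent the 14 edge sets that are vertex-disjoint unions of cliques, other than $K_4$ itself. Every present receiver knows a path joining the ends of an edge that it lacks. So the binary sums around three independent cycles form a code that saves three. Two disconnected graphs cannot cover $K_4$, so the depth is one, and $N_{\min}(3,1)\le14<16$. We have not determined whether $\frac1k\log N_{\min}(k,\nu)\to1+1/\nu$ for each fixed $\nu$.
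\end{remark}

\appendix

\begin{IEEEproof}[Proof of Proposition~\ref{prop:linear}]
In Section~\ref{sec:flats}, take the $q^k$ message vectors to be a subspace of the kernel of the encoder. Then $h$ is a matroid rank function.

We use a biased branching process, starting from $F=\cl\emptyset$ and $R=\emptyset$. While some $p\notin F$ has $\cl{F\cup\{p\}}\cap R=\emptyset$, take the least such $p$. With probability $\varphi^{-2}$, \emph{accept} it by replacing $F$ with $\cl{F\cup\{p\}}$. With the remaining probability $\varphi^{-1}$, \emph{reject} it by adding it to $R$. The sets $F$ and $R$ stay disjoint. So different runs end at different flats, as the first message on which they disagree lies in exactly one of the two.

A run with $a$ acceptances and $b$ rejections has probability $\varphi^{-2a-b}$ and ends with $h(F)=a$. At the end, each $p\notin F$ has $r\in\cl{F\cup\{p\}}$ for some $r\in R$. The exchange property gives $p\in\cl{F\cup\{r\}}$.

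Split $R$ into sets $R_1$ and $R_2$ of size at most $\lceil b/2\rceil$. The flats $\cl{F\cup R_1}$ and $\cl{F\cup R_2}$ cover $M$. Since the depth is one, Lemma~\ref{lem:absent} shows that one of them equals $M$. Hence $a+\lceil b/2\rceil\ge k$, that is, $2a+b\ge2k-1$.

Every run therefore has probability at most $\varphi^{-(2k-1)}$. So there are at least $\varphi^{2k-1}$ flats, and all but $M$ are absent receivers.
\end{IEEEproof}

\end{document}
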